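# A one-sided proof of the particle error estimate in nonlinear filtering

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a noise-free state observed in Gaussian noise, Campillo, Cérou, Le Gland and Rakotozafy bounded the mean error of a particle approximation of the filter by $2\varepsilon+H^2(C+C'/r)$. We give a short proof of this estimate under the same hypotheses, in any dimension and with explicit constants. The likelihood function is never differentiated. It is bounded from below by means of $e^u\ge 1+u$, and conservation of mass makes an upper bound unnecessary.

**Key-words:** Nonlinear filtering, particle approximation, error estimate, convexity.

**Résumé :** Nous donnons une preuve courte de l'estimation d'erreur particulaire de Campillo, Cérou, Le Gland et Rakotozafy. Elle repose sur une minoration de la vraisemblance par convexité et sur la conservation de la masse.

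## 1 Introduction

Let a state $X_t\in\mathbb R^m$ and observations $z_l\in\mathbb R^d$ be related by

$$\dot X_t=b(X_t),\qquad z_l=h(X_{t_l})+v_l, \tag{1}$$

where $X_0$ is random and $\{v_l\}$ is a Gaussian white noise with covariance matrix $R$. The filter $\mu_k$ is the conditional distribution of $X_{t_k}$ given $z_1,\dots,z_k$.

To approximate it, cover all but a mass $\varepsilon$ of the initial distribution by cells of diameter at most $H$. Move the mass of each cell to its barycentre, and call $\mu_k^H$ the filter started from this discrete measure. Theorem 3.1 of Campillo–Cérou–Le Gland–Rakotozafy [1] states that

$$E\|\mu_k-\mu_k^H\|_{-2,1}\le 2\varepsilon+H^2\Big(C+\frac{C'}r\Big), \tag{2}$$

where $r$ is the smallest eigenvalue of $R$. Our purpose is to simplify the proof of (2). The cell algorithm, also studied in [1], is not considered here.

This choice of particles appears in Florchinger–Le Gland [2]. The cancellation of first order terms at a barycentre is classical in quantization, see Pagès–Wilbertz [4, Proposition 2], and Sellami [6] uses it for filtering. General perturbations of the prior are treated by Sprungk [7] and Garbuno-Iñigo–Helin–Hoffmann–Hosseini [3], for fixed data and with constants that depend on the normalizing factor in the Bayes formula.

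The only earlier proof of (2) that we know is the one in [1]. It applies the Taylor formula to the product of a test function and the likelihood. This requires the second derivative of the product, a change of probability at each intermediate point of the remainder, and moment estimates for the first two derivatives of the log-likelihood. We replace these steps by two observations:

(i) Adding $1$ to a test function makes it nonnegative and does not change the error. The inequality $e^u\ge1+u$ then bounds the contribution of a cell *from below*, in terms of the likelihood at the barycentre alone (Lemma 3.2).

(ii) This lower bound is enough, because the exact and approximate densities of the observations have the same integral, up to $\varepsilon$. In particular, the region outside the cells can simply be discarded.

Both devices are known in other settings. Lower bounds on Gaussian mixtures by convexity are standard in mixture estimation, see for instance Wu–Yang [8]. Obtaining two-sided control from a one-sided bound and equal masses is the idea of Scheffé [5]. From [1] we keep the barycentre cancellation, and the fact that averaging over the observations removes the normalizing factor. No result of these papers is assumed.

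Section 2 fixes the notation. Section 3 contains the proof, followed by an example showing that the term $H^2/r$ is necessary.

## 2 Problem setting

Fix $k\ge1$ and observation times $0\le t_1<\dots<t_k$.

**Hypothesis 2.1** *The functions $b$ and $h$ and their derivatives up to order 2 are bounded. The $v_l$ are independent $N(0,R)$ variables, with $R$ positive definite. The initial state $X_0$ is independent of them, and its distribution $\mu_0$ has a density.*

### 2.1 Flow and test functions

Vectors carry the Euclidean norm and matrices the operator norm. For a $C^1$ map $u$, set $[u]\triangleq\max(\sup|u'|,\operatorname{Lip}u')$, so that

$$|u(x)-u(y)|\le[u]\,|x-y|,\qquad |u(x)-u(y)-u'(y)(x-y)|\le\tfrac12[u]\,|x-y|^2. \tag{3}$$

Let $\xi_t$ be the flow of $b$, so that $X_t=\xi_t(X_0)$. We use the standard fact that, for a constant $M$ depending only on $b$ and $t_k$,

$$[u\circ\xi_t]\le M\,[u],\qquad 0\le t\le t_k. \tag{4}$$

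Indeed, put $\beta=[b]$. The Gronwall lemma applied to $\partial_t\xi_t'=b'(\xi_t)\,\xi_t'$ gives $|\xi_t'|\le e^{\beta t}$. Applied to the difference of two solutions, it gives $\operatorname{Lip}\xi_t'\le\beta t\,e^{3\beta t}$. The chain rule gives $[u\circ\xi_t]\le[u]\,([\xi_t]+[\xi_t]^2)$, so we may take $M=2e^{8\beta t_k}$.

The unit ball of $W^{2,\infty}(\mathbb R^m)$ and the dual norm are

$$\mathcal F\triangleq\{f:\ |f|\le1,\ [f]\le1\},\qquad \|\nu\|_{-2,1}\triangleq\sup_{f\in\mathcal F}\langle\nu,f\rangle .$$

No absolute value is needed, since $\mathcal F=-\mathcal F$. If the $W^{2,\infty}$ norm is instead defined as a sum or maximum over partial derivatives, its unit ball satisfies $|f|\le1$ and $[f]\le m$. Everything below then holds with $mM$ in place of $M$.

### 2.2 A posteriori probability distribution

Put $n=kd$, and collect the normalized observations and their noise-free values in $\mathbb R^n$:

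$$Z\triangleq\big(R^{-1/2}z_l\big)_{1\le l\le k},\qquad T(x)\triangleq\big(R^{-1/2}h(\xi_{t_l}(x))\big)_{1\le l\le k}.$$

Since $|R^{-1/2}|=r^{-1/2}$, inequality (4) gives

$$[T]\le L\triangleq M\,[h]\sqrt{k/r}. \tag{5}$$

The vector $Z-T(X_0)$ is independent of $X_0$ and has the standard Gaussian density $\phi$ on $\mathbb R^n$. Hence $Z$ has density

$$q(z)=\int\phi(z-T(x))\,\mu_0(dx),$$

and when $Z=z$ the Bayes formula reads

$$q(z)\,\langle\mu_k,f\rangle=\int f(\xi_{t_k}(x))\,\phi(z-T(x))\,\mu_0(dx). \tag{6}$$

## 3 Particle approximation

### 3.1 Choice of the approximation

The approximation is that of [1]. Let $\{B^i,\ i\in I\}$ be a finite or countable family of convex Borel sets with disjoint interiors, positive $\mu_0$-measure and diameter at most $H$. Assume that their union $K$ satisfies $\mu_0(K)\ge1-\varepsilon$. The boundary of a convex set is Lebesgue-null, so the cells overlap only in $\mu_0$-null sets.

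The initial weights and positions are

$$a^i\triangleq\mu_0(B^i),\qquad x^i\triangleq\frac1{a^i}\int_{B^i}x\,\mu_0(dx).$$

As $x^i$ lies in the closure of $B^i$, we have $|x-x^i|\le H$ on $B^i$.

Each particle follows the flow, its weight is multiplied by its likelihood, and the weights are normalized. Thus, when $Z=z$, the probability measure $\mu_k^H$ is given by

$$q^H(z)\,\langle\mu_k^H,f\rangle=\sum_{i\in I}a^i f(\xi_{t_k}(x^i))\,\phi(z-T(x^i)),\qquad q^H(z)\triangleq\sum_{i\in I}a^i\phi(z-T(x^i)). \tag{7}$$

### 3.2 Error estimate

**Theorem 3.1** *Under Hypothesis 2.1,*

$$E\|\mu_k-\mu_k^H\|_{-2,1}\le2\varepsilon+H^2\Big(C+\frac{C'}r\Big),$$

*with $C=M+kd\,(1+M)^2$ and $C'=3kM^2[h]^2$. These constants do not depend on $R$, on $\mu_0$ or on the cells.*

The proof uses one lemma. For $v\in\mathbb R^n$, write

$$\kappa(v)\triangleq\tfrac12M+(1+M)L\,|v|+L^2 .$$

**Lemma 3.2** *Let $0\le g\le2$ and $[g]\le M$. For $i\in I$, $z\in\mathbb R^n$ and $v=z-T(x^i)$,*

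$$\int_{B^i}g(x)\,\phi(z-T(x))\,\mu_0(dx)\ \ge\ a^i\,\phi(v)\,\big(g(x^i)-H^2\kappa(v)\big).$$

**Proof** Put $w(x)=T(x)-T(x^i)$. Then

$$\phi(z-T(x))=\phi(v)\,e^{\,v\cdot w-|w|^2/2}\ \ge\ \phi(v)\,\big(1+v\cdot w-\tfrac12|w|^2\big).$$

Since $g\ge0$, the integrand is therefore at least $\phi(v)$ times

$$g\;+\;g(x^i)\,v\cdot w\;+\;\big(g-g(x^i)\big)\,v\cdot w\;-\;\tfrac12\,g\,|w|^2. \tag{8}$$

Average (8) over $B^i$ with respect to $\mu_0/a^i$. The average of $x-x^i$ is zero. By (3), the average of $g$ is thus within $\frac12MH^2$ of $g(x^i)$, and the average of $w$ has norm at most $\frac12LH^2$. Also $|g-g(x^i)|\le MH$ and $|w|\le LH$ on $B^i$. So the four terms of (8) have averages at least

$$g(x^i)-\tfrac12MH^2,\qquad -L|v|H^2,\qquad -ML|v|H^2,\qquad -L^2H^2 .$$

These add up to $g(x^i)-H^2\kappa(v)$. □

**Proof of Theorem 3.1** Fix $z$ and $f\in\mathcal F$. By (4), the lemma applies to $g=1+f\circ\xi_{t_k}$. Sum over the cells, and discard the integral over $K^c$, which is nonnegative. By (6) and (7),

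$$q\,\langle\mu_k,1+f\rangle\ \ge\ q^H\langle\mu_k^H,1+f\rangle-\eta,\qquad \eta(z)\triangleq H^2\sum_{i\in I}a^i\,(\kappa\phi)\big(z-T(x^i)\big). \tag{9}$$

The choice $f=1$ shows that $q-q^H+\frac12\eta\ge0$. For any $f\in\mathcal F$, the number $s=\langle\mu_k^H,1+f\rangle$ lies in $[0,2]$, so (9) gives

$$\begin{aligned}
q\,\langle\mu_k^H-\mu_k,f\rangle&=qs-q\,\langle\mu_k,1+f\rangle\\
&\le(q-q^H)\,s+\eta\\
&\le(q-q^H+\tfrac12\eta)\,s+\eta\ \le\ 2\,(q-q^H)+2\eta .
\end{aligned}$$

The last expression does not involve $f$. Take the supremum over $\mathcal F$, which is measurable as a supremum of continuous functions of $z$, and integrate in $z$. Since $q$ is the density of $Z$,

$$E\|\mu_k-\mu_k^H\|_{-2,1}\le2\int(q-q^H)\,dz+2\int\eta\,dz .$$

The first integral equals $1-\mu_0(K)\le\varepsilon$. For the second, $\sum_i a^i\le1$ and $\int|v|\,\phi(v)\,dv\le\sqrt n$ give

$$2\int\eta\,dz\le H^2\big(M+2(1+M)L\sqrt n+2L^2\big)\le H^2\big(M+n(1+M)^2+3L^2\big).$$

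By (5), this is $H^2(C+C'/r)$. □

### 3.3 Consistency

For fixed $k$, Theorem 3.1 makes the mean error vanish when $\varepsilon$, $H$ and $H^2/r$ tend to zero. It is observed in [1] that the approximation can fail when $r\downarrow0$ with $H$ fixed. The following example, which plays no part in the proof above, shows that the order $H^2/r$ cannot be improved uniformly in $\mu_0$.

Take $m=d=k=1$, $b=0$, $R=r$ and $0<H\le1$. Let $h$ be smooth with compact support, with $h(x)=x$ on $[-\frac12,\frac12]$ and $h=0$ on $[\frac52,\frac72]$. Let $\mu_0$ be uniform on the union of the cells $B^1=[-\frac H2,\frac H2]$ and $B^2=3+B^1$. No mass is discarded. Since $h$ vanishes at both particles, $\mu_1^H=\frac12(\delta_0+\delta_3)$ for every observation.

Fix $f\in\mathcal F$ equal to $0$ on $[-\frac12,\frac12]$ and to a constant $c>0$ on $[\frac52,\frac72]$. If $q_j$ is the density of $Z$ given $X_0\in B^j$, then $q\,\langle\mu_1-\mu_1^H,f\rangle=\frac c4(q_2-q_1)$. With $\theta=H/(2\sqrt r)$, it follows that

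$$E\|\mu_1-\mu_1^H\|_{-2,1}\ \ge\ \frac c4\int|q_2-q_1|\,dz\ \ge\ \frac c4\int(q_2-q_1)\cos z\,dz\ =\ \frac{c}{4\sqrt e}\Big(1-\frac{\sin\theta}\theta\Big).$$

The right-hand side is at least a positive constant times $\min(H^2/r,1)$.

## References

[1] F. Campillo, F. Cérou, F. Le Gland and R. Rakotozafy. *Particle and cell approximations for nonlinear filtering.* Rapport de recherche 2567, INRIA, June 1995.

[2] P. Florchinger and F. Le Gland. Particle approximation for first order stochastic partial differential equations. In *Applied Stochastic Analysis*, Lecture Notes in Control and Information Sciences 177, Springer, 1992.

[3] A. Garbuno-Iñigo, T. Helin, F. Hoffmann and B. Hosseini. Bayesian posterior perturbation analysis with integral probability metrics. arXiv:2303.01512, 2023.

[4] G. Pagès and B. Wilbertz. Intrinsic stationarity for vector quantization: foundation of dual quantization. *SIAM J. Numer. Anal.* 50, 2012. arXiv:1010.4642.

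[5] H. Scheffé. A useful convergence theorem for probability distributions. *Ann. Math. Statist.* 18, 434–438, 1947.

[6] A. Sellami. Quantization based filtering method using first order approximation. *SIAM J. Numer. Anal.* 47, 2010.

[7] B. Sprungk. On the local Lipschitz stability of Bayesian inverse problems. *Inverse Problems* 36, 2020. arXiv:1906.07120.

[8] Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48, 2020. arXiv:1807.07237.
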